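# The Price of Covariate Shift in Contextual Optimization: Minimax Ambiguity Sets by Intersecting across Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen, and Wang (2024) protect contextual decisions against covariate shift by intersecting two Wasserstein balls, and obtain the guarantee of the smaller ball. This leaves two questions open: how much does covariate shift really cost, and can an intersection achieve a better rate than every single ball? We answer both when each realization of the uncertainty is a smooth function of the covariate and the randomness is otherwise arbitrary. First, for every configuration of training covariates and every test covariate, we identify the minimax regret and the minimax Wasserstein error with an explicit design statistic, defined by convex programs. No density or overlap condition is needed. Second, we determine the minimax average regret for every bound on the density ratio between test and training covariates. Shift can have a polynomial price even when the training covariates are uniform. A single convex ambiguity set attains all of these rates up to logarithmic factors, without any information about the test distribution. It intersects local and global balls at each scale of the outcome. For decisions, whenever the smoothness exceeds one, its worst-case accuracy is polynomially better than that of every ball centered at a reweighted sample.

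## 1. Introduction

A decision maker who learns from past contexts must often act in contexts that the data represent poorly. This paper determines how accurate such decisions can be, and constructs an ambiguity set that reaches this accuracy.

### 1.1. Background

In contextual optimization one observes a covariate $x\in\mathcal X=[0,1]^d$ and wishes to solve
$$\min_{z\in\mathcal Z}\ \mathbb E[c(z,Y)\mid X=x],\qquad Y\in\mathbb R^k,$$
using samples $(x_i,y_i)_{i\le n}$. Under covariate shift, the training covariates follow $\mu_X$ and the test covariates follow another law $\nu_X$. The conditional law of $Y$ does not change.

Wang et al. (2024) apply distributionally robust optimization (DRO) over the intersection of two Wasserstein balls. One is centered at a kernel estimator and the other at a regression estimator. Their regret bound is proportional to the smaller radius. For the 1-Wasserstein distance and Lipschitz dependence on $x$, the kernel radius is of order $(\rho_x/n)^{1/(d+\max\{k,2\})}$, where $\rho_x$ is the density ratio. The regression radius contains a misspecification error that does not vanish with $n$.

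Their main model is $Y=f(X)+\eta$, and their Remark 1 allows the noise to depend on the covariate. The second case is where shift is hardest, because residuals can no longer be carried from one covariate to another. It is the case studied here.

### 1.2. Motivation and Contribution

Let $\|\cdot\|_\beta$ be the Hölder norm on $\mathcal X$, with derivatives up to order $\lceil\beta\rceil-1$.

**Definition 1 (Smooth Scenarios).** Fix $\beta\ge1$ and $L>0$. Let $\mathcal H=\{g:\mathcal X\to\mathbb R^k:\|g\|_\beta\le L\}$, and let $\mathcal M$ be the set of all probability laws on $\mathcal H$. The outcomes are $y_i=G_i(x_i)$, where the unobserved scenarios $G_i$ are i.i.d. from an unknown $\Pi\in\mathcal M$ and independent of the covariates. The conditional law at $x$ is $\Pi_x$, the law of $G(x)$.

Equivalently, $Y=g(X,\eta)$ with $g$ smooth in $X$ and no restriction on $\eta$. Bounded additive noise, heteroscedastic noise, random coefficients and latent regimes are special cases.

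Smooth scenarios do not make expected costs smooth. For $G(x)=x$ and $c(z,y)=|z-y|$, the expected cost has a kink. Standard higher-order smoothing therefore does not apply. Our remedy is to split the cost into components at dyadic outcome scales. Fine components vary quickly with $x$ but carry little noise, and coarse components behave in the opposite way. Each scale needs its own estimator, and an intersection can use all of them at once.

**Example 1.** Let $d=3$ and $\beta=6$, let the training covariates be uniform, and let the test density be at most $n^\gamma$. Up to logarithms, the minimax regret for Lipschitz costs is $n^{-\theta}$ with the following exponent.

| Shift | $\gamma\le 1/10$ | $1/10\le\gamma\le5/6$ | $\gamma\ge5/6$ |
|---|---|---|---|
| $\theta$ | $2/5$ | $1/2-(1+\gamma)/11$ | $1/3$ |

Our ambiguity set determines all expected costs to this accuracy without knowing $\gamma$. Every reweighted sample misestimates them by order $n^{-1/5}$ in the worst case, even without shift. ∎

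We make three contributions.

**The price of an arbitrary shift:** For every training design and every test covariate, Theorem 2 gives matching upper and lower bounds in terms of a statistic $r(x)$. It covers gaps, clusters, repeated covariates, low-dimensional designs and extrapolation.

**The price of a bounded shift:** Theorem 3 gives the minimax average risk for every density-ratio bound. The lower bound applies to procedures that know the test distribution, and the upper bound uses no test data.

**A rate advantage for intersections:** One ambiguity set attains both results. Proposition 2 bounds from below the error of kernel, nearest-neighbor and local polynomial centers and of their ensembles, which separates them from the intersection.

### 1.3. Literature Review

*Contextual optimization and intersections.* Reweighted samples (Bertsimas and Kallus 2020) and regression residuals (Kannan et al. 2023) are the standard centers of contextual ambiguity sets. Rychener et al. (2024) and Şen et al. (2026) study the computation of DRO over intersections. Our question is statistical optimality.

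*Covariate shift.* Minimax theory is available for classification and mean regression (Kpotufe and Martinet 2021, Ma et al. 2023, Zamolodtchikov 2026). For Hölder regression with uniform training covariates, no test distribution worsens the rate by more than a logarithm (Stone 1982). Example 1 shows that decisions behave differently. Our global balls adapt an idea of Amortila et al. (2024), who compare two regression functions only where they disagree and obtain tail bounds without test data.

*Conditional distributions.* Park et al. (2026) find integrated Wasserstein rates for Hölder continuous conditional laws. Tang and Yang (2025) treat higher smoothness by assuming smooth conditional densities on smooth manifolds, and they also estimate separately at different outcome scales. Definition 1 implies neither of their assumptions. Our subject is the dependence of the risk on the design and on the test distribution.

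*Tools.* The duality between optimal weights and a modulus of continuity is due to Donoho (1994); see also Armstrong and Kolesár (2018). Telescoping over scales is familiar from multilevel Monte Carlo (Giles 2008). The entropy bound uses Maurey's sampling argument (Pisier 1981, Barron 1993). The lower bounds combine Assouad's method (Tsybakov 2008) with Fourier-slice inversion, which underlies ridgelets (Candès 1999) and random coefficient estimation (Hoderlein et al. 2010).

**Paper Outline.** Section 2 constructs the ambiguity set, and Section 3 proves its optimality. Section 4 compares it with single balls. The proofs of the lemmas and of Propositions 2 and 3 are in the e-companion.

**Notations.** We treat two tasks together, distinguished by a parameter $\alpha$.

- In the *decision task*, $\alpha=0$. The set $\mathcal Z\subseteq[0,1]^{d_z}$ is compact, $c$ is 1-Lipschitz in $(z,y)$, and $\mathcal C=\{c(z,\cdot):z\in\mathcal Z\}$. The loss of a decision at $x$ is its regret under $\Pi_x$.
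- In the *distribution task*, $\alpha=k$ and $\mathcal C$ contains all 1-Lipschitz functions. The loss of an estimate is its distance $\mathcal W_1$ from $\Pi_x$.

Write $\mu f=\int f\,d\mu$ and $\mathsf D(\mu,\mu')=\sup_{f\in\mathcal C}|\mu f-\mu'f|$. Let $\mathfrak R(\nu)$ be the minimax value, over $\Pi\in\mathcal M$, of the expected loss averaged over $x\sim\nu$. Procedures may depend on $\nu$. In the decision task they may also depend on $(\mathcal Z,c)$, and $\mathfrak R(\nu)$ is the supremum of the minimax value over $(\mathcal Z,c)$.

Constants $C$ and $c_0$ are positive, may change between lines, and depend only on $d,k,d_z,\beta,L$. Throughout, $n$ exceeds such a constant. We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and set $\Lambda=(\log n)^3$.

A function $\varphi$ is *regular* if $|\partial^a\varphi|\le C^{1+|a|}(|a|!)^2$ for all multi-indices $a$. Fix a regular $\chi:\mathbb R^d\to[0,1]$ that equals one on $\{\|v\|_\infty\le1/4\}$ and is supported in $\{\|v\|_\infty<1/2\}$.

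## 2. The Multiscale Intersection

### 2.1. Construction of the Ambiguity Set

Put $s_j=2^{-j}$ for $0\le j\le J=\lceil\log_2n\rceil$. We first split $\mathsf D$ by scale.

**Lemma 1 (Scale Decomposition).** *There are finite families $\mathcal F_j$ of functions $f:\mathbb R^k\to[-1,1]$, with $f(s_j\,\cdot)$ regular and $\log|\mathcal F_j|\le Cs_j^{-\alpha}\log n$, such that the following holds. Let $\|\mu\|_j=\max_{f\in\mathcal F_j}|\mu f|$. For all probability measures $\mu,\mu'$ on $\{|y|\le L\}$,*
$$\mathsf D(\mu,\mu')\le C\sum_{j=0}^Js_j\|\mu-\mu'\|_j+C/n.\tag{1}$$

**Local balls.** Let $\|\cdot\|_{(s)}$ be the reproducing kernel norm of the Gaussian kernel $\exp(-|u-v|^2/2s^2)$ on $\mathbb R^d$. Consider the class of real functions
$$\mathcal V_s=\{U+g:\ \|U\|_{(s)}\le s,\ \|g\|_\beta\le1\},$$
and define
$$\omega_s(x)=\min_{w\in\mathbb R^n}\Big\{\sup_{F\in\mathcal V_s}\Big|F(x)-\sum_iw_iF(x_i)\Big|+s^{1-\alpha/2}\|w\|_2\Big\}.\tag{2}$$
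The vectors $(F(x),F(x_1),\dots,F(x_n))$ form a compact, convex, symmetric set. Writing $\|w\|_2$ as a maximum of linear forms and applying the minimax theorem gives
$$\omega_s(x)=\max\Big\{F(x):\ F\in\mathcal V_s,\ \sum_iF(x_i)^2\le s^{2-\alpha}\Big\}.\tag{3}$$
Our measure of covariate shift at $x$ is
$$r(x)=\sup_{0<s\le1}\min\{s,\omega_s(x)\}.\tag{4}$$
Members of $\mathcal V_s$ are $C$-Lipschitz, so $\omega_s$ and $r$ are $C$-Lipschitz. Taking $s=1$ and a constant $F$ in (3) shows that $r(x)\ge n^{-1/2}$.

For each $j$ and each grid point $x\in\mathcal X\cap n^{-2}\mathbb Z^d$, put $s_j'=s_j/\Lambda$ and let $w$ solve (2) at $s=s'_j$. The local ball is
$$\Big\|\Pi_x-\sum_iw_i\,\chi\Big(\frac{x_i-x}{s_j}\Big)\delta_{y_i}\Big\|_j\le\Lambda^d\,\frac{\omega_{s_j'}(x)}{s_j'}.\tag{5}$$

**Global balls.** These limit the number of covariates at which two candidate laws can differ. Set
$$d_1=\alpha+d,\qquad d_\beta=\alpha+d/\beta,\qquad \kappa=\min\Big\{\frac14,\frac{\beta}{2\beta+d}\Big\}.$$

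**Lemma 2 (Entropy at One Scale).** *For each $j$ and $t\in\{s_0,\dots,s_J\}$, there is a finite set $\mathcal N_{j,t}$ of measurable functions on $\mathcal X\times\mathcal F_j$ with*
$$\log|\mathcal N_{j,t}|\lesssim s_j^{-d_\beta}\,t^{2-1/\kappa}$$
*such that every map $(x,f)\mapsto\Pi_xf$, $\Pi\in\mathcal M$, is uniformly within $t$ of a member of $\mathcal N_{j,t}$.*

For a pair $F,F'\in\mathcal N_{j,t}$, define the disagreement set
$$E=\{x:\max_f|F(x,f)-F'(x,f)|>3t\},$$
and let $n_E$ count the training covariates in $E$. For $x\in E$, let $T_x$ be the first maximizing $f$, multiplied by the sign of $F(x,f)-F'(x,f)$. Put $H_{j,t}=2\log|\mathcal N_{j,t}|+3\log n$. The global ball indexed by $(j,t)$ is
$$\Big|\sum_{i:\,x_i\in E}\big(T_{x_i}(y_i)-\Pi_{x_i}T_{x_i}\big)\Big|\le\sqrt{2n_EH_{j,t}}\quad\text{for all pairs }F,F'.\tag{6}$$

**Definition 2 (Multiscale Intersection).** $\mathcal A$ is the set of $\Pi\in\mathcal M$ that satisfy all constraints (5) and (6).

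The constraints are finitely many affine inequalities in $\Pi$, so $\mathcal A$ is convex and weakly compact. They involve neither $\mu_X$ nor $\nu_X$.

**Remark 1 (Computation).** For a single test covariate, only the $J+1$ local balls at the nearest grid point are needed. The supremum in (2) is the square root of a quadratic function of $w$ plus a supremum over a Hölder ball. By the extension theorem of Whitney (1934), the latter is within a constant factor of a linear program with $O(n^2)$ constraints. Constant-factor solutions of (2) suffice for our rates, so a second-order cone program supplies the weights. The global balls can have exponentially many constraints, and we claim no efficient algorithm for them.

### 2.2. Performance Guarantee

The usual DRO argument, as in Proposition 2 of Wang et al. (2024), converts the size of $\mathcal A$ into regret.

**Proposition 1 (From Diameter to Regret).** *Suppose that the true law $\Pi$ lies in $\mathcal A$.*

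*(i) A minimizer of $z\mapsto\sup_{\Pi'\in\mathcal A}\Pi'_xc(z,\cdot)$ has regret at most $\sup_{\Pi'\in\mathcal A}\mathsf D(\Pi_x,\Pi'_x)$.*

*(ii) Fix any $\hat\Pi\in\mathcal A$. The policy that is optimal for $\hat\Pi$ has regret at most $2\mathsf D(\Pi_x,\hat\Pi_x)$ at every $x$.*

*Proof.* In (i), the true cost of the robust decision is at most its worst-case cost. That is at most the worst-case cost of the truly optimal decision, which exceeds the optimal cost by at most the stated amount. In (ii), replace $\Pi_x$ by $\hat\Pi_x$ in both terms of the regret. ∎

By the *plug-in procedure* we mean the policy in (ii), or the estimate $\hat\Pi_x$ in the distribution task. If $\mathcal A$ is empty, it uses a fixed member of $\mathcal M$.

## 3. Statistical Guarantees of the Ambiguity Set

### 3.1. Main Results

**Theorem 1 (Coverage).** *For all training covariates $x_1,\dots,x_n$ and all $\Pi\in\mathcal M$, we have $\mathbb P(\Pi\in\mathcal A)\ge1-1/n$.*

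**Theorem 2 (Every Design and Every Test Covariate).** *Fix arbitrary $x_1,\dots,x_n\in\mathcal X$. For every $x\in\mathcal X$ and all outcomes,*
$$\sup_{\Pi,\Pi'\in\mathcal A}\mathsf D(\Pi_x,\Pi_x')\ \lesssim\ r(x)\ \lesssim\ \mathfrak R(\delta_x).$$

Losses of the plug-in procedure are bounded, so failure of coverage adds only $C/n$ to its risk. Hence $r(x)$ is the minimax risk up to logarithms, and this procedure attains it at all $x$ simultaneously.

For the next result, the training covariates are i.i.d. from $\mu_X$. For $m\in[1/n,1]$ and $\rho\in[1/m,\infty]$, put $N=nm$ and
$$R(m,\rho)=N^{-\frac{\beta}{2\beta+d}}+\sup_{0<s\le1}\ s\cdot\min\Big\{1,\ (Ns^{d_1})^{-1/2},\ \Big(\frac{\rho}{ns^{d_\beta}}\Big)^{\kappa}\Big\}.\tag{7}$$
The parameter $m$ measures how sparse the training data may be, and $\rho$ measures how far the test covariates may concentrate. When $\rho=\infty$, the condition $\nu_X\le\rho\mu_X$ is void.

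**Theorem 3 (Every Degree of Shift).**

*(i) Let $\mu_X$ dominate $m$ times Lebesgue measure. With probability at least $1-1/n$, simultaneously for all $\rho\ge1/m$, all $\nu_X\le\rho\mu_X$ and all $\Pi,\Pi'\in\mathcal A$,*
$$\int\mathsf D(\Pi_x,\Pi'_x)\,\nu_X(dx)\lesssim R(m,\rho).$$

*(ii) For every $(m,\rho)$ there is such a pair $(\mu_X,\nu_X)$ with $\mathfrak R(\nu_X)\gtrsim R(m,\rho)$. If $m=1$, then $\mu_X$ is uniform.*

The second entry of the minimum in (7) comes from the local balls, and the third from the global balls. The minimum is taken separately at each scale. This is why intersecting can improve the rate.

**Corollary 1 (Explicit Exponents).** *Let $m=1$ and $\rho=n^\gamma$, and put $\bar\gamma=\min\{\gamma,1-d_\beta/d_1\}$. Then $R$ is of order $n^{-\theta(\gamma)}$, where*
$$\theta(\gamma)=\min\Big\{\frac{\beta}{2\beta+d},\ \ \frac{1-\bar\gamma}{d_\beta},\ \ \frac12-\frac{(d_1-2)\big(1-2\kappa(1-\bar\gamma)\big)}{2(d_1-2\kappa d_\beta)}\Big\}.$$

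*Proof.* Put $s=n^{-u}$. We must minimize the piecewise linear function
$$u+\max\{0,\ (1-ud_1)/2,\ \kappa(1-\gamma-ud_\beta)\}$$
over $u\ge0$. If $\gamma\ge1-d_\beta/d_1$, the last entry is redundant, so we may replace $\gamma$ by $\bar\gamma$. The value at zero is $1/2$. The breakpoints are $(1-2\kappa(1-\bar\gamma))/(d_1-2\kappa d_\beta)$ and $(1-\bar\gamma)/d_\beta$, and evaluating there gives the formula. ∎

For $\beta=1$ we have $\bar\gamma=0$. The price of concentrating the test covariates therefore appears only beyond Lipschitz smoothness.

### 3.2. Concentration for the Local Balls

The next lemma explains the class $\mathcal V_s$. Near $x$, a cost component evaluated along a scenario is the sum of a very smooth function at scale $s_j$ and a Hölder remainder.

**Lemma 3 (Localization).** *For $f\in\mathcal F_j$, $g\in\mathcal H$ and $x\in\mathcal X$, the function $u\mapsto\chi((u-x)/s_j)f(g(u))$ on $\mathcal X$ belongs to $(C\Lambda^{d/2}/s_j')\,\mathcal V_{s_j'}$.*

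*Proof of Theorem 1.* Fix a local ball and $f\in\mathcal F_j$. Apply (2) to the function in Lemma 3 and average over $g\sim\Pi$. The bias of the center, evaluated at $f$, is at most $C\Lambda^{d/2}\omega_{s_j'}(x)/s_j'$.

Now use Hoeffding's inequality and a union bound over $j$, $f$ and the grid. With probability $1-n^{-2}$, every deviation from the mean is at most
$$C\|w\|_2\,s_j^{-\alpha/2}\sqrt{\log n}\le C\sqrt{\log n}\ \omega_{s_j'}(x)/s_j'.$$
The two bounds together imply (5).

Each inequality in (6) fails with probability at most $2e^{-H_{j,t}}$, again by Hoeffding's inequality. These probabilities sum to at most $2(J+1)^2n^{-3}$. ∎

*Proof of the upper bound in Theorem 2.* Let $\Pi,\Pi'\in\mathcal A$. At a grid point, $\|\Pi_x-\Pi_x'\|_j$ is at most $2$, and at most twice the radius in (5). The functions $s_jf\circ g$ and $\omega_s$ are $C$-Lipschitz. Hence, at every $x\in\mathcal X$,
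$$s_j\|\Pi_x-\Pi'_x\|_j\lesssim\min\{s_j',\omega_{s_j'}(x)\}+n^{-2}.\tag{8}$$
Substitute this in (1) and use $r(x)\ge n^{-1/2}$. ∎

**Lemma 4 (The Modulus under a Density Bound).** *Under the assumption of Theorem 3(i), with probability $1-n^{-2}$, for all $x\in\mathcal X$ and $s\in(0,1]$,*
$$\min\{s,\omega_s(x)\}\lesssim s(Ns^{d_1})^{-1/2}+(s^{2-\alpha}/N)^{\frac\beta{2\beta+d}}.$$

### 3.3. Concentration for the Global Balls

*Proof of Theorem 3(i).* The disagreement sets do not depend on the data. By Chernoff's inequality, with probability at least $1-(J+1)^2n^{-3}$, they all satisfy
$$n\mu_X(E)\le\max\{2n_E,\,8H_{j,t}\}.$$
Work on this event and on the event of Lemma 4. Neither involves $\nu_X$. Fix $\Pi,\Pi'\in\mathcal A$, write $R=R(m,\rho)$, and put $\Delta_j(x)=\|\Pi_x-\Pi_x'\|_j$.

*Global bound.* Choose $F,F'\in\mathcal N_{j,t}$ approximating $\Pi,\Pi'$, and let $E$ be their disagreement set. On $E$ we have $(\Pi_x-\Pi'_x)T_x>t$. Off $E$ we have $\Delta_j\le5t$.

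Subtracting the two instances of (6) gives $tn_E\le2\sqrt{2n_EH_{j,t}}$. Thus $\mu_X(E)\le16H_{j,t}/(nt^2)$, and Lemma 2 yields
$$\nu_X\{\Delta_j>5t\}\lesssim(t_j/t)^{1/\kappa},\qquad t_j:=\big(\rho/(ns_j^{d_\beta})\big)^\kappa\ge n^{-1/4}.$$
If $t_j\le1$, summation over dyadic $t\in[t_j,1]$ gives
$$\int\Delta_j\,d\nu_X\le10t_j+\sum_t10t\,\nu_X\{\Delta_j>5t\}\lesssim t_j.$$
If $t_j>1$, the same conclusion follows from $\Delta_j\le2$.

*Local bound.* The last term in Lemma 4 is a power of $s$, and it equals $s$ at $s_*=N^{-1/d_\beta}$. Its minimum with $s$ is therefore at most $\max\{s_*,N^{-\beta/(2\beta+d)}\}$. At $s_*$, all three entries of the minimum in (7) are at least one, because $d_1\ge d_\beta$ and $\rho m\ge1$. So $s_*\le R$. Now (8) and Lemma 4 give
$$s_j\Delta_j(x)\lesssim s_j(Ns_j^{d_1})^{-1/2}+R.$$

Together with $\Delta_j\le2$, the two bounds show that $s_j\int\Delta_j\,d\nu_X\lesssim R$ for every $j$. Apply (1). ∎

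### 3.4. Lower Bounds

Hard instances need conditional laws that change within a very small covariate region, although no individual scenario may bend sharply there. We obtain such laws by superposing scenarios with different slopes, so that their effects cancel outside the region. One lemma serves both theorems.

**Lemma 5 (Embedding).** *Let $1/n\le s\le\ell\le1$ and $K\le n^d$. Let $\Psi$ be a real regular function on $\mathbb R^d\times\mathbb R$, supported in a ball of radius $C$. Let $g_1,\dots,g_Q:\mathcal X\to\mathbb R$ have disjoint supports, with $\|\sum_q\eta_qg_q\|_\beta\le1$ whenever $\max_q|\eta_q|\le1$. Assume that $Q=K=1$ or that $\Psi$ is odd in its last variable. For $a=(q,i)\in[Q]\times[K]$, choose $u_a\in\mathcal X$ and put*
$$F_a(u)=K^{-1/2}\,\Psi\Big(\frac{u-u_a}{\ell},\frac{g_q(u)}s\Big).$$
*Suppose that the $F_a$ have disjoint supports and that $\mathbb E\sum_{i\le n}F_a(x_i)^2\le s^{-\alpha}$ for each $a$, where the design may be fixed or random. Then, for every test distribution $\nu$,*
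$$\mathfrak R(\nu)+n^{-1}\gtrsim s\sum_a\int|F_a|\,d\nu.$$

Below, $\chi_0$ is an even, regular, compactly supported function on $\mathbb R$ that equals one on a sufficiently large fixed interval.

*Proof of the lower bound in Theorem 2.* Choose $s$ with $\min\{s,\omega_s(x)\}\ge r(x)/2$. Then $s\ge1/n$. Scale down a maximizer in (3) to obtain a feasible $F=U+g$ with $F(x)=\min\{s,\omega_s(x)\}$. Since $|U|\le s$, we have $|g(x)|\le2s$, and so $|g(u)|\le Cs$ when $\|u-x\|_\infty\le s$.

Apply Lemma 5 with $Q=K=1$, $\ell=s$, $u_a=x$, $g_1=g$ and
$$\Psi(v,v_0)=\chi(v)\chi_0(v_0)\big(U(x+sv)/s+v_0\big).$$
This function is regular by (EC.1). We get $F_a(u)=\chi((u-x)/s)F(u)/s$. Hence $\sum_iF_a(x_i)^2\le s^{-\alpha}$ and $sF_a(x)\ge r(x)/2$. The term $n^{-1}$ can be dropped because $r(x)\ge n^{-1/2}$. ∎

*Proof of Theorem 3(ii).* Let $\mu_X$ have density $m$ on $[0,1/2]^d$ and constant density elsewhere. Consider $s\in[1/n,1]$, numbers $t,h,w\in(0,1]$, and a $d$-th power of an integer $K$, such that
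$$st\sqrt K\le h^\beta\le s,\qquad Kw^d\le h^d,\qquad Nw^ds^\alpha t^2\le1,\qquad w\ge s\ \text{ or }\ w=h.\tag{9}$$

Place $Q=\lfloor1/h\rfloor^d$ nonoverlapping cubes of side $h/2$ in $[0,1/2]^d$, with centers $o_q$. Put $g_q(u)=c_0h^\beta\chi(2(u-o_q)/h)$ with $c_0$ small. This function is constant on a cube of side $h/4$. Inside that cube, place $K$ nonoverlapping cubes of side $w/4$, with centers $u_a$. Take $\ell=\max\{s,w\}$ and
$$\Psi(v,v_0)=\frac{st\sqrt K}{h^\beta}\,\chi(4v)\chi_0(v_0)\,v_0 .$$
Then $F_a(u)=c_0t\,\chi(4(u-u_a)/\ell)\,\chi(2(u-o_q)/h)$.

If $w<s$, then $w=h$ and $K=1$. In either case the $F_a$ have disjoint supports of volume at most $w^d$, so Lemma 5 applies. Each $F_a$ equals $c_0t$ on a cube of side $w/8$. Let $S$ be the union of these cubes.

Give $S$ the test mass $\min\{1,\rho\mu_X(S)\}$, and make $\nu_X$ proportional to $\mu_X$ on $S$ and on its complement. Then $\nu_X\le\rho\mu_X$, and
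$$\mathfrak R(\nu_X)+n^{-1}\gtrsim st\,\min\{1,\ \rho mK(w/h)^d\}.\tag{10}$$

The choice $s=K=1$, $w=h=N^{-1/(2\beta+d)}$, $t=h^\beta$ gives the first term of (7). For the second term, fix $s\in[1/n,1]$ and let $t$ be the minimum in (7). Put $w_0=(Ns^\alpha t^2)^{-1/d}$, so that $w_0\ge s$.

- If $d>2\beta$, take $K=1$, $h=(st)^{1/\beta}$ and $w=\min\{w_0,h\}$.
- If $d\le2\beta$, take $h=s^{1/\beta}$ and $w=\min\{w_0,h\}$. Let $K$ be the largest $d$-th power not exceeding $\min\{t^{-2},(h/w)^d\}$.

Both choices satisfy (9), and substitution gives
$$\rho mK(w/h)^d\ge2^{-d}\min\Big\{\rho m,\ \frac{\rho}{ns^{d_\beta}t^{1/\kappa}}\Big\}\ge2^{-d}.$$
So the right side of (10) is of order $st$. Since $R\ge n^{-1/2}$, scales below $1/n$ and the additive $n^{-1}$ are immaterial. ∎

## 4. Comparison with Single Balls

### 4.1. Reweighted Samples and Their Ensembles

Call $\hat\mu_x=\sum_iw_i(x)\delta_{y_i}$ a *reweighting* if the weights sum to one and depend only on $x$ and the training covariates. Negative weights are allowed. This includes kernel, nearest-neighbor and local polynomial estimators, and all covariate-dependent mixtures of them.

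**Proposition 2 (Limits of Reweighting).** *Let $\mu_X$ be uniform. For every reweighting and every $\nu_X$, there is a law $\Pi$ on affine scenarios, together with a cost in the decision task, such that*
$$\mathbb E\int\mathsf D(\hat\mu_x,\Pi_x)\,\nu_X(dx)\ge c_0\,n^{-1/(d+\max\{\alpha,2\})}.$$

A ball around $\hat\mu_x$ contains the truth only if its radius is at least $\mathsf D(\hat\mu_x,\Pi_x)$. Now let $\beta>1$ and compare with Corollary 1. In the decision task, and in the distribution task with $k=1$, the intersection has a strictly better exponent for every $\gamma$. In the distribution task with $k\ge2$, it does so exactly when $\gamma<1-d_\beta/d_1$.

### 4.2. Extrapolation

The parametric ball of Wang et al. (2024) is meant for test covariates far from the data. Let $\Delta=\min_i\|x_i-x\|_\infty$. In (3), take $s=\Delta/\sqrt{\log n}$ and $F(u)=s\exp(-|u-x|^2/2s^2)$. This shows that $r(x)\ge\Delta/\sqrt{\log n}$ for every $\beta$. The obstruction is already present for the absolute loss of their income experiment.

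**Proposition 3 (Limits of Extrapolation).** *Let $k=1$, $\mathcal Z=[0,1]$ and $c(z,y)=|z-y|$. For every fixed design and every decision rule, some law on affine scenarios gives expected regret at least $c_0\Delta/(\log n)^{3/2}$ at $x$.*

In these instances the conditional mean is exactly affine. A correctly specified mean is therefore not enough for extrapolation, and a parametric ball must also rely on restrictions on the noise.

## 5. Conclusion and Future Research

For smooth scenarios with arbitrary heterogeneity, the price of covariate shift is $r(x)$ at a given test covariate and $R(m,\rho)$ over a class of test distributions. One intersection of balls attains both without test data.

The results have limits. They are sharp up to logarithms, and the radii are chosen for analysis rather than for small samples. Outcomes are bounded, and $(\beta,L)$ is known. The regret lower bounds in Theorems 2 and 3 are worst cases over Lipschitz costs, so a particular convex cost may admit faster rates. Finding those rates is open, as is finding a polynomial-time substitute for the global balls.

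---

# E-Companion

## EC.1. Technical Facts

Regular functions form the Gevrey class of order two. We use three standard facts about this class (Rodino 1993, Chapter 1).

1. Regular cutoffs and regular partitions of unity exist.
2. Regularity is preserved by products and, on compact sets, by composition with analytic maps. The new constant depends only on the bounds for the ingredients.
3. A regular $\varphi$ supported in a fixed ball satisfies $|\hat\varphi(\xi)|\le C\exp(-c_0|\xi|^{1/2})$.

A quantity is *negligible* if it is $O(n^{-p})$ for every fixed $p$. The tails in fact 3 beyond radius $\Lambda/2$ are negligible.

For the Gaussian kernel, the Fourier description of the norm and the Cauchy–Schwarz inequality give
$$\|U\|_{(s)}^2=Cs^{-d}\int|\hat U(\xi)|^2e^{s^2|\xi|^2/2}d\xi,\qquad |\partial^aU|\le\|U\|_{(s)}\,s^{-|a|}\sqrt{2^{|a|}|a|!}.\tag{EC.1}$$
By rotation invariance, the second bound also holds for directional derivatives.

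## EC.2. Proofs for Section 2

### Proof of Lemma 1

Take a nonnegative, regular, compactly supported $\psi$ on $\mathbb R^k$ whose integer translates sum to one. For $f\in\mathcal C$, put $S_{-1}f=f(0)$ and
$$S_jf(y)=\sum_{v\in\mathbb Z^k}f(s_jv)\psi(y/s_j-v).$$
Then $|f-S_Jf|\le C/n$. For $j\ge1$,
$$(S_j-S_{j-1})f(y)=\sum_{v,v'}\big[f(s_jv)-f(2s_jv')\big]\,\psi(y/s_j-v)\,\psi(y/2s_j-v').$$
For $j=0$, the difference is $\sum_v[f(v)-f(0)]\psi(y-v)$.

Keep only the terms whose basis function is not identically zero on $\{|y|\le L\}$. There are at most $Cs_j^{-k}$ of them, and each coefficient is at most $Cs_j$ in absolute value. On this ball, therefore,
$$(S_j-S_{j-1})f=Cs_j\sum_b\lambda_b(f)\psi_b,\qquad|\lambda_b(f)|\le1.$$
Here the $\psi_b$ are nonnegative, have bounded overlap and sum to at most one, and each $\psi_b(s_j\,\cdot)$ is regular.

In the distribution task, let $\mathcal F_j$ contain all sums $\sum_b\pm\psi_b$. In the decision task, let it contain the sums $\sum_b\lambda_b(c(z,\cdot))\psi_b$ with $z$ in a minimal $1/n$-net of $\mathcal Z$. Summing over $j$ proves (1). ∎

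### Proof of Lemma 2

Write $s=s_j$. For $g\in\mathcal H$, define $g_l$ on each dyadic cube of side $2^{-l}$ as the Taylor polynomial of $g$ at the center, with coefficients rounded to multiples of $n^{-3}$. There are at most $n^C$ possible polynomials on each cube.

Let $l_0$ be the least $l$ with $2^{-l\beta}\le s$. Let $l_1$ be the least $l$ with $2^{-l\beta}\le c_0st$, for a small $c_0$. Then $l_1\le C\log n$, and $|g-g_l|\le C2^{-l\beta}$ for $l\le l_1$.

Every $f\in\mathcal F_j$ is $(C/s)$-Lipschitz. Up to an error of $t/2$, we therefore have $f(g(x))=\sum_{l=l_0}^{l_1}D^g_l(x,f)$, where
$$D_{l_0}^g=f(g_{l_0}(x)),\qquad D_l^g=f(g_l(x))-f(g_{l-1}(x))\quad(l>l_0).$$
These terms satisfy $|D_l^g|\le a_l:=C2^{-l\beta}/s$, and $a_l\ge c_0t$.

On one cube of level $l$, the function $D_l^g$ ranges over a fixed dictionary of at most $n^C$ functions. Each is $Cn$-Lipschitz in $x$. Draw
$$m_l=\big\lceil C(a_l/t)^2s^{-\alpha}\log^3n\big\rceil$$
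independent scenarios from $\Pi$. Apply Hoeffding's inequality with a union bound over $\mathcal F_j$ and an $n^{-3}$-net of the cube. With positive probability, the sample average of $D_l^g$ is uniformly within $t/(2l_1+2)$ of its mean.

Let $\mathcal N_{j,t}$ consist of all functions obtained by choosing one average of $m_l$ dictionary elements on each cube of each level and summing over levels. This is a $t$-net, and
$$\log|\mathcal N_{j,t}|\le C\log n\sum_l2^{ld}m_l\lesssim s^{-\alpha}(st)^{-2}\sum_{l=l_0}^{l_1}2^{l(d-2\beta)}.$$
The largest term occurs at an endpoint. This gives $s^{-d_\beta}t^{-\max\{2,d/\beta\}}$, as claimed. ∎

## EC.3. Proofs for Section 3

### Proof of Lemma 3

Write $s=s_j$ and $u=x+sv$. Let $P$ be the Taylor polynomial of $g$ at $x$, and put
$$\tilde f(y)=f(g(x)+sy),\qquad p(v)=\frac{P(x+sv)-g(x)}s,\qquad e(v)=\frac{(g-P)(x+sv)}s.$$
The function $\tilde f$ is regular, and $p$ has bounded degree and bounded coefficients. On $\{\|v\|_\infty\le1:\ x+sv\in\mathcal X\}$, the Hölder norm of $e$ is at most $Cs^{\beta-1}$. The function in the lemma equals
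$$\varphi(v)+\chi(v)\,e(v)\cdot\int_0^1\nabla\tilde f\big(p(v)+\lambda e(v)\big)\,d\lambda,\qquad\varphi:=\chi\cdot(\tilde f\circ p).$$
The second term has Hölder norm at most $Cs^{\beta-1}$ in $v$, and hence at most $C/s$ in $u$.

The function $\varphi$ is regular with bounded support. Split its Fourier transform at radius $\Lambda$. The high-frequency part has negligible derivatives up to order $\lceil\beta\rceil$. Since $s\ge1/(2n)$, its Hölder norm in $u$ is at most one.

By (EC.1), the low-frequency part has $\|\cdot\|_{(1/\Lambda)}\le C\Lambda^{d/2}$ as a function of $v$. Equivalently, it has $\|\cdot\|_{(s/\Lambda)}\le C\Lambda^{d/2}$ as a function of $u$. These three bounds give the claimed membership. ∎

### Proof of Lemma 4

By Chernoff's inequality, with probability at least $1-n^{-2}$, every dyadic cube $I$ with $N\operatorname{vol}(I)\ge\Lambda$ contains at least $N\operatorname{vol}(I)/2$ training covariates. We claim that, on this event,
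$$\min\{s,\omega_s(x)\}\lesssim h^\beta+s^{1-\alpha/2}(Nh^d)^{-1/2}\qquad\text{for all }0<h\le s.\tag{EC.2}$$

Let $F$ be feasible in (3), and take a cube in $\mathcal X$ of side $h$ that contains $x$. By (EC.1) and Taylor's theorem, $F$ is within $C(h^\beta+s/n)$ on this cube of a polynomial $p$ of degree at most $\lceil\Lambda\rceil$. Let $p^*$ be the maximum of $|p|$ there.

Markov's polynomial inequality bounds each partial derivative of $p$ by $2\lceil\Lambda\rceil^2p^*/h$. Hence $|p|\ge p^*/2$ on a dyadic subcube $I$ of side at least $c_0h/\Lambda^2$.

If $N\operatorname{vol}(I)\ge\Lambda$, then $I$ contains $\gtrsim Nh^d$ training covariates. The constraint $\sum_iF(x_i)^2\le s^{2-\alpha}$ then bounds $p^*$, and hence $F(x)$, as in (EC.2). The error $s/n$ is absorbed by the second term. If $N\operatorname{vol}(I)<\Lambda$, then $Nh^d\lesssim1$, and (EC.2) holds because its left side is at most $s$.

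Finally, take $h=\min\{s,(s^{2-\alpha}/N)^{1/(2\beta+d)}\}$. ∎

### Proof of Lemma 5

**Part 1. An inversion formula.** Fix a nonzero real function $\sigma$ on $\mathbb R^k$ that is odd in $y_1$, with $\hat\sigma$ regular and supported in $\{1\le|\xi_1|\le2,\ |\xi|\le3\}$. Define $M$ on $\mathbb R^k\times\mathbb R^{d+1}$ by
$$\hat M(\xi,\zeta)=\hat\sigma(\xi)\,\Psi(\zeta/\xi_1).$$
This transform is regular, has bounded support and is conjugate symmetric. So $M$ is real, and both $M$ and $\sigma$ are bounded by $C\exp(-c_0|\cdot|^{1/2})$. If $\Psi$ is odd in its last variable, then so is $M$.

For all $y\in\mathbb R^k$ and $v\in\mathbb R^{d+1}$,
$$\int M\big(y-(V\cdot v)e_1,\,V\big)\,dV=\sigma(y)\Psi(v).\tag{EC.3}$$
Indeed, the Fourier transform of the left side in $y$ is $\hat M(\xi,\xi_1v)=\hat\sigma(\xi)\Psi(v)$.

**Part 2. The scenario laws.** Let $T=(d+3)\Lambda$. Under a reference law, take independent uniform variables $A\in[-T,T]^k$, $B\in[-\Lambda,\Lambda]^d$ and $\eta_1,\dots,\eta_Q\in[-\Lambda,\Lambda]$. Set
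$$G(u)=A+\Big(\frac s\ell\,B\cdot u+\sum_q\eta_qg_q(u)\Big)e_1 .$$
Then $\|G\|_\beta\le C\Lambda$; we rescale at the end. The reference density $p_0(\cdot\mid u)$ of $G(u)$ equals $(2T)^{-k}$ on $[-2\Lambda,2\Lambda]^k$.

Let $\mathcal I=\{0,\dots,\lfloor1/s\rfloor-1\}^k$, and introduce signs $\tau_{a,b}$ for $b\in\mathcal I$. In the distribution task they are independent and uniform. In the decision task, $\tau_{a,b}=\tau_a$ with the $\tau_a$ independent and uniform. Define
$$S_q=\frac1{\sqrt K\log n}\sum_{a\in\{q\}\times[K]}\ \sum_{b\in\mathcal I}\tau_{a,b}\,M\Big(\frac As+\frac{B\cdot u_a}{\ell}e_1-\Lambda b,\ B,\ \eta_q\Big),$$
and let $[S_q]$ be $S_q$ clipped to $[-1,1]$. The law $\Pi^\tau$ is obtained by tilting the reference law with a density proportional to $\prod_q(1+[S_q])$.

If $\Psi$ is odd in its last variable, each factor has conditional mean one given $(A,B)$. The product is then already normalized. At a given $u$, at most one $g_q(u)$ is nonzero, and all other factors integrate out. The functions $F_a$ belonging to the other indices vanish at $u$, since $\Psi(\cdot,0)=0$. If instead $Q=K=1$, there is only one factor, and $|S_1|<1/2$.

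For fixed $(A,B,\eta_q)$, the variable $S_q$ is a sum of independent signs whose squared coefficients total at most $C/\log^2n$. By Hoeffding's inequality, $\mathbb E_\tau|S_q-[S_q]|$ is negligible.

**Part 3. The conditional laws.** Fix $u$ and the relevant $q$, and compute the law of $G(u)$ with $S_q$ in place of $[S_q]$.

In the contribution of $S_q$, extend the integration over $(A,B,\eta_q)$ from the reference box to the whole space. Outside the box, every argument of $M$ has norm at least $\Lambda$. There are polynomially many terms, so the added mass is negligible.

Now substitute $A=y-\big((s/\ell)B\cdot u+\eta_qg_q(u)\big)e_1$ and apply (EC.3) with $v=((u-u_a)/\ell,\ g_q(u)/s)$. The term $(a,b)$ contributes
$$\vartheta\,\tau_{a,b}F_a(u)\,\sigma(y/s-\Lambda b),\qquad\vartheta=\frac{(2T)^{-k}(2\Lambda)^{-d-1}}{\log n}.$$

Let $\sigma_b(y)$ be $\sigma(y/s-\Lambda b)$ restricted to $\|y/s-\Lambda b\|_\infty<\Lambda/2$. This restriction causes another negligible error. The $\sigma_b$ live on disjoint cubes in $[-2\Lambda,2\Lambda]^k$ and have integral zero by oddness. Therefore
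$$p_\tau(y\mid u)=p_0(y\mid u)+\vartheta\sum_aF_a(u)\sum_b\tau_{a,b}\,\sigma_b(y)\tag{EC.4}$$
is a probability density, with $p_\tau\ge p_0/2$. The same calculation shows that the normalizing constant in the case $Q=K=1$ differs negligibly from one.

We conclude that the total variation distance between $\Pi^\tau_u$ and $p_\tau(\cdot\mid u)$, averaged over $\tau$, is negligible uniformly in $u$. Replacing $\Pi^\tau_u$ by (EC.4), both in the $n$ observations and in the loss, thus changes the bounds below only negligibly.

**Part 4. Testing the signs.** Flipping one independent sign with first index $a$ changes (EC.4) by a $\chi^2$-divergence of at most $C\vartheta^2T^ks^\alpha F_a(u)^2$. By hypothesis, the Kullback–Leibler divergence between the two sample laws is at most $C\vartheta^2T^k=o(1)$. By Pinsker's inequality, every rule guesses each sign incorrectly with probability at least $1/3$.

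Fix a compactly supported, $\tfrac12$-Lipschitz function $\phi$ that is odd in $y_1$, with $|\phi|\le\tfrac12$ and $\int\phi\sigma=c_0>0$. Put $\phi_b(y)=s\phi(y/s-\Lambda b)$. These functions have disjoint supports. When $F_a(u)\ne0$,
$$\int\phi_b(y)\,p_\tau(y\mid u)\,dy=c_0\vartheta s^{k+1}F_a(u)\,\tau_{a,b}.$$

In the distribution task, every signed sum of the $\phi_b$ is 1-Lipschitz. The loss of an estimate $\hat\mu$ at $u$ is therefore at least $\sum_b|\hat\mu\phi_b-\int\phi_b\,p_\tau|$. Read the sign of $F_a(u)\,\hat\mu\phi_b$ as a guess of $\tau_{a,b}$. Each wrong guess contributes at least $c_0\vartheta s^{k+1}|F_a(u)|$.

In the decision task, take two actions $z\in\{0,1\}$ and $c(z,y)=z\sum_b\phi_b(y)$. The decision at $u$ is a guess of $\tau_a$, and a wrong guess has regret $c_0\vartheta s^{k+1}|\mathcal I|\,|F_a(u)|$.

Since $|\mathcal I|\ge(2s)^{-k}$, the Bayes risk at $u$ is at least $c_0\vartheta s\sum_a|F_a(u)|$ in both tasks. Integrate this over $\nu$.

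Finally, multiply all scenarios by $\lambda=c_0/\Lambda$ so that they lie in $\mathcal H$, and use the cost $\lambda c(z,y/\lambda)$. All losses are multiplied by $\lambda$. Both $1/\lambda$ and $1/\vartheta$ are polylogarithmic in $n$, which proves the lemma. ∎

## EC.4. Proofs for Section 4

In both proofs, scenarios are scaled by a constant if necessary so that they lie in $\mathcal H$.

### Proof of Proposition 2

Let $\alpha'=\max\{\alpha,2\}$ and $s=n^{-1/(d+\alpha')}$. In the decision task, use three actions whose costs are a fixed small multiple of $\sin y_1$, $s\cos(y_1/s)$ and $s\sin(y_1/s)$. We compare two instances.

- In the first, $G(u)=(b\cdot u)e_1$ is deterministic. We average over $b$ drawn from a smooth density on the unit ball, with characteristic function $\varphi$.
- In the second, $G$ is constant in $u$, and its value has the uniform law $P$ on $[0,1]^k$.

Fix $x$ and let $I_l=\{i:|x_i-x|\le2^ls\}$. By Markov's inequality, with probability at least $1/2$ we have $|I_l|\le M_l:=Cns^d2^{l(d+1)}$ for all $l\ge0$. Fix such a design.

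Testing against the sine and cosine shows that the average error in the first instance is at least
$$c_0s\,\Big|1-\sum_iw_i\,\varphi\big((x_i-x)/s\big)\Big|.$$
This is of order $s$ or more unless $\sum_i|w_i|\,|\varphi((x_i-x)/s)|\ge1/2$.

In that remaining case, use $|\varphi(v)|\le C(1+|v|)^{-d-2}$. For some $l$, there is a set $I\subseteq I_l$ on which the weights have one sign and have total absolute mass $W\ge c_02^{l(d+1)}$.

In the second instance, $\hat\mu_x-P=\sum_iw_i(\delta_{y_i}-P)$. Jensen's inequality removes the terms outside $I$. The expected error is therefore at least $W$ times the expected distance from $P$ of a convex combination of at most $M_l$ sampled atoms.

That expected distance is at least $c_0M_l^{-1/2}$, as one sees by testing against $\sin y_1$ and comparing second and fourth moments. In the distribution task it is also at least $c_0M_l^{-1/k}$, because $M_l$ balls of that radius cover at most half of the cube. So the error is at least
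$$c_0WM_l^{-1/\alpha'}\ge c_0(ns^d)^{-1/\alpha'}=c_0s.$$

The two expected errors thus sum to at least $c_0s$ at every $x$. Integrate over $\nu_X$ and choose the worse instance, fixing $b$ if it is the first. ∎

### Proof of Proposition 3

Assume $\Delta>0$. Let $p$ be the least odd integer with $2^p\ge2n$, and put $h=\Delta/p$. Let $V_+$ and $V_-$ be $\mathrm{Binomial}(p,1/2)$ variables conditioned to be even and odd, respectively. Independently, let the coordinates of $B$ be independent averages of $p$ uniform variables on $[-1,1]$. Set
$$G_\pm(u)=hV_\pm+B\cdot(u-x).$$

The laws of $hV_+$ and $hV_-$ differ by $2^{1-p}(\delta_0-\delta_h)^{*p}$. The law of $B\cdot(x_i-x)$ has $p$ convolution factors that are uniform on intervals of length at least $2h$. Convolving one such factor with $\delta_0-\delta_h$ gives $L^1$ norm at most one.

The two laws of $y_i$ are therefore within $2^{-p}$ in total variation, and the two sample laws are within $1/2$.

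By Pascal's rule, every value of the distribution function of $V_\pm$ is a value of the distribution function of $\mathrm{Binomial}(p-1,1/2)$. Since $p-1$ is even, all these values differ from $1/2$ by at least $c_0/\sqrt p$. So each $hV_\pm$ has a unique median, and the regret of $z$ is at least $c_0/\sqrt p$ times its distance from that median.

By parity, the two medians are at least $h$ apart. Le Cam's two-point argument gives expected regret at least $c_0h/\sqrt p=c_0\Delta/p^{3/2}$ under one of the two laws. ∎
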